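# Optimal Estimation of Information Matrices and Fidelities of Evolved Quantum Boltzmann Machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minervini, Patel, and Wilde showed that the Fisher–Bures, Wigner–Yanase, and Kubo–Mori information matrices of an evolved quantum Boltzmann machine can be estimated, entry by entry, from thermal states. We strengthen this result in two ways. First, for every monotone metric $f$, we estimate the whole $L\times L$ information matrix to entrywise error $\varepsilon$ from $O(\kappa_f^2\varepsilon^{-2}\ln L)$ thermal states. Here $\kappa_f=1/f(e^{-\Lambda})$, and $\Lambda$ bounds the spectral width of the thermal Hamiltonian. For the Fisher–Bures and Wigner–Yanase metrics, this count is independent of temperature. Second, we pass from these two matrices to the fidelities that generate them. The Uhlmann and Holevo fidelities of any two machines can be estimated in polynomial time from $O(\varepsilon^{-2})$ copies, with no assumption on rank, condition number, or partition function. For machines at parameter distance $r\le1$, the same number of copies gives the Bures distance to error $\varepsilon r$. This settles the fidelity case of a question raised by those authors. Both copy counts are optimal in a black-box model.

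## I. Introduction

### A. Motivation

Training a variational family of quantum states requires knowing how far the state moves when its parameters change. Information matrices describe infinitesimal changes, and fidelities describe finite ones. For mixed states of many qubits, both are hard to obtain in general.

Minervini, Patel, and Wilde [1] introduced evolved quantum Boltzmann machines, which are parameterized thermal states followed by a parameterized Hamiltonian evolution. Extending Ref. [2], they gave formulas and estimation algorithms for three information matrices. Wilde [3] later treated the $\alpha$-$z$ information matrices of thermal states and of time-evolved states. Chen and Gilyén [4] showed that $m$ bounded observables can be estimated from $O(\varepsilon^{-2}\ln m)$ copies of a thermal state whose Hamiltonian is available, and their protocol can be applied to these formulas. The resulting cost is still quadratic in the norm of the Hamiltonian, which appears in the formulas through a nested commutator. Algorithms for general mixed states [5] need a spectral-gap or bounded-response promise.

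Less is known at finite distance. Fidelity estimation is hard for general states [6], and its copy complexity grows with the rank [7]. Existing algorithms have a cost polynomial in the rank [8, 9] or in the condition number [10], and both are typically exponential for thermal states. Distance estimation has been studied for classical spin systems [11], where likelihood ratios can be evaluated pointwise. Ref. [1] asked whether measures such as the fidelity can be estimated efficiently for evolved quantum Boltzmann machines, and identified the partition function as a likely obstacle.

### B. Main results

Our first result determines the number of thermal states needed for every monotone information matrix (Theorems 1, 2, and 6). Our second extends efficient estimation from infinitesimal to arbitrary separations, with an optimal copy count at every scale (Theorems 3 and 6). We also give efficient estimators for the $\alpha$-$z$ quantities with $0<\alpha<1$ (Theorem 5).

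| Quantity | Ref. [1] | From later work | This paper |
|---|---|---|---|
| Fisher–Bures matrix | $O(L^2\Lambda^2\varepsilon^{-2}\ln L)$ | $O(\Lambda^2\varepsilon^{-2}\ln L)$ | $\Theta(\varepsilon^{-2}\ln L)$ |
| Wigner–Yanase matrix | $O(L^2\varepsilon^{-2}\ln L)$ purifications | $O(\Lambda^2\varepsilon^{-2}\ln L)$ | $\Theta(\varepsilon^{-2}\ln L)$ |
| Kubo–Mori matrix | $O(L^2\Lambda^2\varepsilon^{-2}\ln L)$ | $O(\Lambda^2\varepsilon^{-2}\ln L)$ | $\Theta(\Lambda^2\varepsilon^{-2}\ln L)$ |
| Any monotone metric | not treated | $\alpha$-$z$ family | $\Theta(\kappa_f^2\varepsilon^{-2}\ln L)$ |
| Uhlmann fidelity | open | depends on rank or condition number | $\Theta(\varepsilon^{-2})$ |

*Table I. Copies needed for additive error $\varepsilon$ in all entries. The matrix bounds in the third column combine Refs. [1, 3] with Ref. [4]. The lower bounds hold in the black-box model of Theorem 6.*

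The main new tool is an efficient implementation of the matrix geometric mean of exponentially ill-conditioned operators, accurate in a state-weighted norm.

Several other ingredients come from earlier work. The geometric mean enters fidelity through the observable of Fuchs and Caves [12], which Ref. [10] implemented for well-conditioned inputs. Frequency representations of monotone metrics are known from linear response theory [13]. Reusing a thermal state to obtain the factor $\ln L$ is the idea of Ref. [4], and our lower bound adapts the hidden-subset argument given there. Frequency filtering to reduce measurement disturbance appears in Ref. [14]. We also use Bennett's acceptance ratio [15], the Nussbaum–Szkoła distributions [16], and quantum belief propagation [17].

### C. Paper organization

Section II gives definitions. Section III treats information matrices, Section IV treats fidelities, and Section V states the lower bounds. Section VI concludes. All proofs are in the appendices.

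## II. Definitions and computational model

### A. Evolved quantum Boltzmann machines

Let $G(\theta)=\sum_{j=1}^J\theta_jG_j$ and $H(\phi)=\sum_{k=1}^K\phi_kH_k$, where the $G_j$ and $H_k$ are Hermitian unitaries. No locality is assumed. Put $\gamma=(\theta,\phi)$, $L=J+K$, $\Lambda=\max\{1,2\|\theta\|_1\}$, and

$$\rho(\theta)=\frac{e^{-G(\theta)}}{Z(\theta)},\qquad \omega(\gamma)=e^{-iH(\phi)}\rho(\theta)e^{iH(\phi)},$$

where $Z(\theta)=\operatorname{Tr}e^{-G(\theta)}$.

For Hermitian operators with spectral decompositions $G=\sum_j\mu_j\Pi_j$ and $G'=\sum_k\mu'_k\Pi'_k$, define the filter

$$\mathcal F^g_{G',G}(R)=\sum_{j,k}g(\mu'_k-\mu_j)\,\Pi'_kR\,\Pi_j .$$

We write $\mathcal F^g_\theta$ when $G=G'=G(\theta)$.

The channel $\Phi_\theta$ of Ref. [1] is $\mathcal F_\theta^g$ with $g(\nu)=\tanh(\nu/2)/(\nu/2)$. Equivalently, it averages $e^{-iG(\theta)t}(\cdot)e^{iG(\theta)t}$ over the probability density $\frac2\pi\ln|\coth(\pi t/2)|$. Let $\Psi_\phi(X)=\int_0^1e^{iH(\phi)t}Xe^{-iH(\phi)t}dt$, with adjoint $\Psi_\phi^\dagger$. Theorem 1 of Ref. [1] states that

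$$\begin{aligned}\partial_{\theta_j}\omega&=-\tfrac12\{e^{-iH(\phi)}\Phi_\theta(G_j)e^{iH(\phi)},\omega\}+\langle G_j\rangle_{\rho(\theta)}\,\omega,\\ \partial_{\phi_k}\omega&=i[\omega,\Psi^\dagger_\phi(H_k)].\end{aligned}\tag{1}$$

### B. Monotone metrics and distances

Monotone metrics correspond to operator monotone functions $f:(0,\infty)\to(0,\infty)$ with $f(1)=1$ and $f(x)=xf(1/x)$ [18]. In an eigenbasis of $\omega$, with eigenvalues $\lambda_k$, the information matrix is

$$I^f_{ab}(\gamma)=\sum_{k,l}\frac{\langle l|\partial_a\omega|k\rangle\langle k|\partial_b\omega|l\rangle}{\lambda_lf(\lambda_k/\lambda_l)}.\tag{2}$$

Set $\kappa_f=1/f(e^{-\Lambda})\geq 1$. The Fisher–Bures, Wigner–Yanase, and Kubo–Mori metrics have $f(x)=\frac{1+x}2$, $\frac{(1+\sqrt x)^2}4$, and $\frac{x-1}{\ln x}$. They satisfy $\kappa_f\le2$, $\kappa_f\le4$, and $\Lambda\le\kappa_f\le\Lambda+1$, respectively.

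For positive operators, the Bures and Hellinger distances are defined by

$$d_B^2(A,B)=\operatorname{Tr}[A+B]-2\|\sqrt A\sqrt B\|_1,\qquad d_H(A,B)=\|\sqrt A-\sqrt B\|_2 .$$

For states, the Uhlmann and Holevo fidelities satisfy $\sqrt F=1-d_B^2/2$ and $\sqrt{F_H}=1-d_H^2/2$.

### C. Computational model

An algorithm is given the parameter vectors, copies of the corresponding thermal states, and controlled queries to the $G_j$ and $H_k$. We assume that $1/f(e^{-\nu})$ can be evaluated efficiently, and we suppress classical rounding errors.

Let $s\ge2$ bound $L$, $1/\varepsilon$, and the $\ell_1$ norms of the parameter vectors. In Theorem 2 it also bounds $\kappa_f$, and in Theorem 3 it also bounds $1/r$. "Polynomial" means polynomial in $s$. An algorithm with failure probability $\delta$ is *efficient* if it uses $\operatorname{poly}(s)\ln(2/\delta)$ queries and other operations.

An operator $R$ is *accessible* if $\|R\|$ has a known polynomial bound and the following holds. For every $\zeta\in(0,1)$, we can construct a circuit of size $\operatorname{poly}(s,1/\zeta)$ that block encodes $R$ with operator-norm error $\zeta$ and a known normalization of size $\operatorname{poly}(s,1/\zeta)$. This circuit uses no thermal states.

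## III. Information matrices for evolved quantum Boltzmann machines

A single weight function describes all blocks of an information matrix:

$$w(\nu)=\frac{2(1-e^{-\nu})^2}{(1+e^{-\nu})f(e^{-\nu})}.$$

The quotients $w/\nu$ and $w/\nu^2$ are extended by continuity, with values $0$ and $1$ at $\nu=0$.

**Theorem 1.** *For every monotone metric, with expectations taken in $\rho(\theta)$,*

$$\begin{aligned}I^f_{\theta_i\theta_j}&=\operatorname{Re}\big\langle G_i\,\mathcal F_\theta^{w/\nu^2}(G_j)\big\rangle-\langle G_i\rangle\langle G_j\rangle,\\ I^f_{\theta_i\phi_j}&=\operatorname{Re}\big\langle G_i\,\mathcal F_\theta^{iw/\nu}(\Psi_\phi(H_j))\big\rangle,\\ I^f_{\phi_i\phi_j}&=\operatorname{Re}\big\langle\Psi_\phi(H_i)\,\mathcal F_\theta^{w}(\Psi_\phi(H_j))\big\rangle .\end{aligned}$$

**Proof.** See Appendix B. ∎

The operator norms of these observables need not be controlled by the maximum of the filter function. One of their two second moments is, and this suffices for estimation.

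**Theorem 2.** *For every monotone metric and $\varepsilon,\delta\in(0,1)$, an efficient algorithm estimates all entries of $I^f(\gamma)$ within $\varepsilon$, with probability at least $1-\delta$, from*

$$O\!\left(\kappa_f^2\,\varepsilon^{-2}\ln(2L/\delta)\right)$$

*copies of $\rho(\theta)$. The copies are measured one at a time.*

**Proof.** See Appendix B. ∎

Whenever $f(0^+)>0$, we have $\kappa_f\le1/f(0^+)$, so the copy count is independent of $\theta$.

## IV. Fidelities of evolved quantum Boltzmann machines

Let $\omega=\omega(\gamma)$ and $\omega'=\omega(\gamma')$, with $\gamma\ne\gamma'$. Machines built from different terms are included, since their terms can be pooled. We write

$$\omega=e^{-G}/Z,\qquad\omega'=e^{-G'}/Z',\qquad c_*=\ln(Z/Z'),$$

where $G=e^{-iH(\phi)}G(\theta)e^{iH(\phi)}$ and $G'$ is defined likewise. The algorithm does not know $Z$, $Z'$, or $c_*$.

### A. Uhlmann and Holevo fidelities

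**Theorem 3.** *Let $r=\min\{1,\|\gamma-\gamma'\|_1\}$ and $\varepsilon,\delta\in(0,1)$. An efficient algorithm estimates $d_B(\omega,\omega')$ and $d_H(\omega,\omega')$ within $\varepsilon r$, with probability at least $1-\delta$, from*

$$O\!\left(\varepsilon^{-2}\ln(2/\delta)\right)$$

*copies of $\rho(\theta)$ and $\rho(\theta')$, measured one at a time. The statement also holds with $r$ replaced by $1$ for every pair. In particular, $F(\omega,\omega')$ and $F_H(\omega,\omega')$ can always be estimated within $\varepsilon$ at this cost.*

**Proof.** See Appendix D. ∎

For $\|u\|_1=1$, the quantity $4d_B^2(\omega(\gamma),\omega(\gamma+ru))/r^2$ tends to $u^TI^{\rm FB}(\gamma)u$ as $r\to0$. The same holds for $d_H$ and $I^{\rm WY}$. Theorem 3 therefore gives one copy bound for all separations, and the Fisher–Bures and Wigner–Yanase problems of Ref. [1] are its infinitesimal limit.

The proof writes a squared distance as a difference of two expectations.

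**Proposition 4.** *Let $A=e^{-G}$ and $B=e^{-G'}$ for any accessible Hermitian $G,G'$. Let $Z_*=\operatorname{Tr}[A+B]$, let $d$ be $d_B(A,B)$ or $d_H(A,B)$, and let $\zeta$ be inverse polynomial. There is an accessible operator $N$ such that*

$$\big|\operatorname{Re}\operatorname{Tr}[(B-A)N]-d^2\big|\le\zeta Z_*,\tag{3}$$

$$\|N\sqrt A\|_2^2+\|\sqrt BN\|_2^2\le d^2+\zeta Z_*,\tag{4}$$

$$|\operatorname{Tr}[NA]|\le\operatorname{Tr}A,\qquad|\operatorname{Tr}[NB]|\le\operatorname{Tr}B.\tag{5}$$

**Proof.** See Appendix C. ∎

In the Bures case, $N=(M-I)(M+I)^{-1}$, where $M\geq 0$ approximately solves a regularized form of $MAM=B$. We express $M$ as an integral over scales $t$. At each scale, we cap the eigenvalues of $A$ and $B$ at a polynomial multiple of $t$. Capping changes the operators greatly in norm, but only on a subspace of small enough dimension that the weighted error is small. The capped integrand is accessible, and only polynomially many logarithmic scales matter.

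### B. Rényi quantities and relative entropy

The $\alpha$-$z$ information matrices of Ref. [3] are generated by the quantities [19]

$$Q_{\alpha,z}(\omega\|\omega')=\operatorname{Tr}\Big[\big(\omega^{\alpha/2z}\,\omega'^{(1-\alpha)/z}\,\omega^{\alpha/2z}\big)^z\Big].$$

They include the Petz ($z=1$) and sandwiched ($z=\alpha$) families.

**Theorem 5.** *Fix $\alpha\in(0,1)$ and $z>0$. An efficient algorithm estimates $Q_{\alpha,z}(\omega\|\omega')$ within $\varepsilon$, with probability at least $1-\delta$, from $\operatorname{poly}(1/\varepsilon)\ln(2/\delta)$ copies of $\rho(\theta)$ and $\rho(\theta')$. The polynomials depend only on $\alpha$ and $z$.*

**Proof.** See Appendix E. ∎

The relative entropy needs no new technique, because $D(\omega\|\omega')=\langle G'-G\rangle_\omega-c_*$. Lemma 9 estimates $c_*$ efficiently whenever $F$ is at least inverse polynomial. If thermal states are also available between $\theta$ and $\theta'$, as assumed in Ref. [1], standard thermodynamic integration estimates $c_*$ without this condition.

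## V. Fundamental limitations on estimation

With unlimited queries, an algorithm could prepare its own thermal states. A lower bound on copies must therefore restrict the number of queries.

**Theorem 6.** *There is a universal $c_0>0$ such that the following holds for all $\Lambda\ge1$, $K\ge1$, and $\varepsilon\in(0,c_0]$. Consider algorithms that succeed with probability at least $2/3$ on all machines with $J=1$ and $\theta_1=\Lambda/2$, on any number of qubits, using at most $e^{\Lambda/2}/100$ queries to $G_1$.*

*(a) For every monotone metric, estimating all entries of $I^f$ at $\phi=0$ within $\varepsilon$ requires at least $c_0\kappa_f^2\varepsilon^{-2}\ln(K+1)$ copies in the worst case.*

*(b) Let $K=1$, $\theta'=\theta$, $\phi=0$, and $\phi'=r\in(0,1]$. Estimating $d_B$ or $d_H$ within $\varepsilon r$ requires at least $c_0\varepsilon^{-2}$ copies in the worst case. At $r=1$, so does estimating $F$ or $F_H$ within $\varepsilon$.*

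**Proof.** See Appendix F. ∎

The algorithms of Theorems 2 and 3 meet this query budget for large $\Lambda$ whenever $s=e^{o(\Lambda)}$. In that regime their copy counts are optimal at constant failure probability. In particular, the factor $\Lambda^2$ can be removed for the Fisher–Bures matrix and cannot be removed for the Kubo–Mori matrix.

## VI. Conclusion

### A. Summary and discussion

The single number $f(e^{-\Lambda})$ determines how the copy cost of an information matrix depends on the metric. This gives a quantitative criterion for choosing a metric in natural gradient descent. The Fisher–Bures and Wigner–Yanase geometries can also be measured at finite distance, so a training algorithm can check how far a proposed step actually moves the state.

### B. Future directions

We have optimized copies rather than gates. Our circuits are deeper than those of Ref. [1], and the polynomials bounding their size have high degree. Reducing these degrees is the main practical question. We also leave open the optimal copy count in Theorem 5. Finally, the lower bounds use a nonlocal black-box Hamiltonian, and local models may admit better algorithms.

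## Appendix A: Subroutines

### 1. Accessible operators

Block encodings can be multiplied and linearly combined. For accessible Hermitian $G$ and polynomial $|t|$, the controlled unitary $e^{itG}$ can be implemented to error $\zeta$ at cost $\operatorname{poly}(s,1/\zeta)$ [20].

**Lemma 7.** *Any fixed number of the following operations preserves accessibility:*

1. *adjoints, products, and linear combinations with polynomially many polynomially bounded coefficients;*
2. *integration of a uniformly accessible family with polynomial Lipschitz constant over an interval of polynomial length;*
3. *$R\mapsto\mathcal F^g_{G',G}(R)$ for accessible Hermitian $G,G'$, where $g$ is efficiently computable and has polynomial bound and Lipschitz constant on an interval $[-b,b]$ of polynomial length containing all $\mu'_k-\mu_j$.*

*The last operation includes $g(G')=\mathcal F^g_{G',0}(I)$.*

**Proof.** The first item is standard [20], and the second follows by Riemann sums.

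For the third, take $b\geq1$ and extend $g$ by linear interpolation to a Lipschitz function of period $4b$. By Parseval's identity, its Fourier coefficients satisfy $\sum_mm^2|g_m|^2\le\operatorname{poly}(s)$. Cauchy–Schwarz then gives $\sum_m|g_m|\le\operatorname{poly}(s)$ and $\sum_{|m|>m_0}|g_m|\le\operatorname{poly}(s)/\sqrt{m_0}$. It remains to compute the coefficients by quadrature and truncate the series

$$\mathcal F^g_{G',G}(R)=\sum_mg_m\,e^{i\pi mG'/2b}\,R\,e^{-i\pi mG/2b}.\qquad∎$$

In particular, $\Psi_\phi(H_k)$ and the Hamiltonians $G,G'$ of Section IV are accessible.

### 2. Estimation from one-sided second moments

**Lemma 8.** *Let $\rho\propto e^{-G}$ be a state with $G$ accessible. Let $R_1,\dots,R_m$ be polynomially many accessible operators, and let $\xi,\zeta\in(0,1)$ be inverse polynomial. An efficient algorithm using $O(\xi^{-2}\ln(2m/\delta))$ copies of $\rho$, one at a time, estimates every $\operatorname{Re}\langle R_i\rangle_\rho$ within*

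$$\xi\|R_i\sqrt\rho\|_2+\zeta,$$

*with total failure probability at most $\delta$. The algorithm need not know $\|R_i\sqrt\rho\|_2$.*

**Proof.** Let $v_i=\|R_i\sqrt\rho\|_2$. For a polynomial $\tau\ge1$ chosen below, put

$$g(\nu)=\max\{0,1-\tau|\nu|\},\qquad\tilde R_i=\mathcal F^g_{G,G}(R_i),\qquad O_i=\tfrac12(\tilde R_i+\tilde R_i^\dagger).$$

The function $g$ is the Fourier transform of the Fejér probability density, so $\tilde R_i$ is an average of time evolutions of $R_i$. Hence $\|O_i\|\le\|R_i\|$ and $\langle O_i\rangle_\rho=\operatorname{Re}\langle R_i\rangle_\rho$.

In an eigenbasis of $\rho$, we have $v_i^2=\sum_{k,l}\lambda_l|(R_i)_{kl}|^2$. The filter increases no entry in modulus, and it keeps only entries with $|\ln(\lambda_k/\lambda_l)|\le1/\tau$. For these entries, $\lambda_k\le e\lambda_l$ and $|\sqrt{\lambda_k}-\sqrt{\lambda_l}|\le\sqrt{\lambda_l}/\tau$. Therefore

$$\langle O_i^2\rangle_\rho\le ev_i^2,\qquad\|[O_i,\rho]\|_1\le2\|[O_i,\sqrt\rho]\|_2\le2v_i/\tau.\tag{6}$$

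Take a batch of $n=\lceil30/\xi^2\rceil$ copies. On each copy, run phase estimation for $O_1,\dots,O_m$ in turn, each with accuracy $\zeta$ and failure probability $1/(20n)$.

When its outcome is discarded, phase estimation acts on the system as a mixture of unitaries $e^{itO_i}$ with $|t|\le t_*$. Here $t_*$ is polynomial and independent of $\tau$. By (6), the state entering any one measurement differs from $\rho$ by at most $2mt_*\max_i\|R_i\|/\tau$ in trace norm. Choose $\tau$ so that this is at most $1/(20n)$, and implement the batch with total circuit error at most $1/20$.

For exact measurements of $O_i$ on fresh copies, Chebyshev's inequality bounds the probability that the batch mean errs by more than $\xi v_i$ by $e/30<1/10$. Adding the three errors above, the actual batch mean errs by more than $\xi v_i+\zeta$ with probability at most $1/4$. Medians over $O(\ln(2m/\delta))$ independent batches and a union bound finish the proof. ∎

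### 3. The ratio of partition functions

Let $G|j\rangle=\mu_j|j\rangle$ and $G'|k'\rangle=\mu_k'|k'\rangle$, and let $p_j,q_k$ be the corresponding eigenvalues of $\omega,\omega'$. Define

$$h=\sum_{j,k}\frac{p_jq_k}{p_j+q_k}|\langle j|k'\rangle|^2 .$$

For some unitary $U$, we have $\sqrt F=\sum_{j,k}\langle k'|U|j\rangle\sqrt{p_jq_k}\langle j|k'\rangle$. Since $\sum_{j,k}(p_j+q_k)|\langle k'|U|j\rangle|^2=2$, Cauchy–Schwarz gives

$$F_H\le F\le2h.\tag{7}$$

The next lemma is a finite-sample form of Bennett's method [15].

**Lemma 9.** *For inverse-polynomial $\xi\in(0,1)$, an efficient algorithm using $O(\xi^{-2})$ copies of $\omega$ and $\omega'$ outputs $\tilde h$ and a polynomially bounded $c$. With probability at least $0.9$, we have $|\sqrt{\tilde h}-\sqrt h|\le2\xi$ and, if $\sqrt h\ge5\xi$, also $|c-c_*|\le5\xi/\sqrt h$.*

**Proof.** Measuring $G$ and then $G'$ on $\omega$ samples $P(j,k)=p_j|\langle j|k'\rangle|^2$. Measuring in the reverse order on $\omega'$ samples $P'(j,k)=q_k|\langle j|k'\rangle|^2$. Put $\nu=\mu'_k-\mu_j$, so that $p_j/q_k=e^{\nu-c_*}$. Define

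$$a(x)=\mathbb E_P\frac1{1+e^{\nu-x}},\qquad b(x)=\mathbb E_{P'}\frac1{1+e^{x-\nu}} .$$

Then $a$ increases, $b$ decreases, $a(x)=e^{x-c_*}b(x)$, and $a(c_*)=b(c_*)=h$.

Let $\hat a,\hat b$ be the empirical versions from $\lceil120/\xi^2\rceil$ samples each, and let $\Delta_0=4\xi/\sqrt h$. A random variable in $[0,1]$ has variance at most its mean. Thus, with probability at least $0.95$,

$$|\hat a-a|\le\xi\sqrt a,\qquad|\hat b-b|\le\xi\sqrt b\qquad\text{at }x=c_*\text{ and }x=c_*\pm\Delta_0.\tag{8}$$

Phase estimation preserves eigenvectors, and each input state is a mixture of eigenvectors of the first Hamiltonian measured. It therefore produces these samples with every $\nu$ perturbed by at most $\xi$, except with total probability $0.05$.

Let $\tilde a,\tilde b$ be the empirical functions formed from the perturbed values. Output the solution $c$ of $\tilde a(c)=\tilde b(c)$ and the common value $\tilde h$. This solution lies between the smallest and largest observed values, so it is polynomially bounded.

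By monotonicity, $\tilde h$ lies between $\tilde a(c_*)$ and $\tilde b(c_*)$. These are within factors $e^{\pm\xi}$ of $\hat a(c_*)$ and $\hat b(c_*)$. With (8), this gives $|\sqrt{\tilde h}-\sqrt h|\le2\xi$.

Now suppose that $\sqrt h\ge5\xi$, so that $\Delta_0\le1$. At $x=c_*+\Delta_0$, we have $a\ge h\geq b$, and so

$$a-b=a(1-e^{-\Delta_0})\ge a\Delta_0/2\ge2\xi\sqrt a .$$

By (8), $\hat a\ge\hat b$ there. Symmetrically, $\hat a\le\hat b$ at $c_*-\Delta_0$. Perturbing the samples moves the crossing point by at most $\xi$. Hence $|c-c_*|\le\Delta_0+\xi\le5\xi/\sqrt h$. ∎

## Appendix B: Proofs of Theorems 1 and 2

**Proof of Theorem 1.** Conjugate (1) by $e^{iH(\phi)}$ and work in an eigenbasis of $G(\theta)$. Put $\nu=\mu_k-\mu_l$, so that $\lambda_k=\lambda_le^{-\nu}$. The $(k,l)$ entry of the derivative in direction $a$ is

$$-\lambda_l(1-e^{-\nu})\,u_a(\nu)\,(T_a)_{kl}.$$

For $a=\theta_j$, we have $u_a=1/\nu$ and $T_a=G_j-\langle G_j\rangle I$, with the limit understood at $\nu=0$. For $a=\phi_j$, we have $u_a=i$ and $T_a=\Psi_\phi(H_j)$.

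The $(k,l)$ and $(l,k)$ summands of (2) are complex conjugates. The sum is therefore unchanged if we multiply each summand by $2\lambda_l/(\lambda_k+\lambda_l)=2/(1+e^{-\nu})$ and take the real part. This gives

$$I^f_{ab}=\operatorname{Re}\sum_{k,l}\lambda_l\,(T_a)_{lk}\,(\bar u_au_bw)(\nu)\,(T_b)_{kl}.$$

Expanding the centered operators yields the three formulas, because $w/\nu^2=1$ and $w/\nu=0$ at $\nu=0$. ∎

**Proof of Theorem 2.** The symmetry of $f$ makes $w$ even. On $[0,\Lambda]$, we have $w(\nu)\le2\kappa_f\min\{1,\nu^2\}$. Thus each of the three filter functions $g$ in Theorem 1 satisfies $|g|\le2\kappa_f$ on $[-\Lambda,\Lambda]$.

Since $f$ is positive, increasing, and concave, $0\le xf'(x)\le f(x)$. The derivative of $1/f(e^{-\nu})$ on $[0,\Lambda]$ is therefore at most $\kappa_f$. The remaining factors of $g$ are bounded and have bounded derivatives on $[0,\infty)$. Hence $g$ is $O(\kappa_f)$-Lipschitz on $[-\Lambda,\Lambda]$.

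Each product in Theorem 1 has the form $R=X\mathcal F_\theta^g(Y)$ with accessible contractions $X,Y$. By Lemma 7 it is accessible, and

$$\|R\sqrt\rho\|_2^2\le\sum_{k,l}\lambda_l\,|g(\mu_k-\mu_l)|^2\,|Y_{kl}|^2\le4\kappa_f^2 .$$

Apply Lemma 8 to these $O(L^2)$ operators and to the $G_j$, with $\xi$ and $\zeta$ small constant multiples of $\varepsilon/\kappa_f$. ∎

## Appendix C: Proof of Proposition 4

### 1. Hellinger distance

Take $N=\mathcal F^g_{G',G}(I)$ with $g(\nu)=-\tanh(\nu/4)$. If $a_j,b_k$ are the eigenvalues of $A,B$, then

$$\langle k'|N|j\rangle=\frac{\sqrt{b_k}-\sqrt{a_j}}{\sqrt{b_k}+\sqrt{a_j}}\langle k'|j\rangle,\qquad d_H^2=\sum_{j,k}(\sqrt{b_k}-\sqrt{a_j})^2|\langle k'|j\rangle|^2 .$$

Equation (3) holds with no error by direct substitution. Inequality (4) follows from $a_j+b_k\le(\sqrt{a_j}+\sqrt{b_k})^2$, and (5) follows from $|g|\le1$.

### 2. Bures distance

Let $\beta\ge1$ be a polynomial bound on $\|G\|$ and $\|G'\|$. Let $\eta\in(0,1)$ be inverse polynomial.

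**Step 1: an integral over scales.** Put $\hat A=A+\eta B$ and

$$M=\sqrt B\,\big(\sqrt B\hat A\sqrt B\big)^{-1/2}\sqrt B .$$

Then $M>0$ and $M\hat AM=B$. The identity $X^{-1/2}=\frac2\pi\int_0^\infty(X+t^2)^{-1}dt$ gives

$$M=\frac2\pi\int_0^\infty M(t)\frac{dt}t,\qquad M(t)=\big(\hat A/t+tB^{-1}\big)^{-1}.$$

We have $M(t)\le te^\beta I$ and $M(t)\le(e^\beta/t)I$. With $t_0=e^\beta/\eta$, the part of the integral outside $[1/t_0,t_0]$ therefore has norm at most $2\eta$.

**Step 2: capping.** For a polynomial $\chi\ge1$, define by functional calculus

$$A_t=\min\{A,\chi t\},\qquad B_t=\min\{B,\chi t\}.\tag{9}$$

Set $\hat A_t=A_t+\eta B_t$ and

$$\tilde M(t)=\big(\hat A_t/t+tB_t^{-1}\big)^{-1},\qquad\tilde M=\frac2\pi\int_{1/t_0}^{t_0}\tilde M(t)\frac{dt}t .$$

The function $\min\{e^{-x}/t,\chi\}$ and its square root are bounded by $\chi$ and are $\chi$-Lipschitz in both $x$ and $\ln t$. By Lemma 7, $X=\hat A_t/t$ and $Y=\sqrt{B_t/t}$ are accessible. So is

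$$\tilde M(t)=Y(I+YXY)^{-1}Y,$$

because the inverted operator is at least $I$. This formula also shows that $\tilde M(t)$ has polynomial Lipschitz constant in $\ln t$. Since $\ln t_0$ is polynomial, $\tilde M$ is accessible.

**Step 3: the weighted error.** Let $m=1/(2\sqrt\eta)$. Since $\eta B/t+tB^{-1}\ge2\sqrt\eta\,I$, we have $M(t)\le mI$. Since also $\hat A/t\le M(t)^{-1}$, and the same arguments apply after capping,

$$M(t)\hat AM(t)\le mtI,\qquad\tilde M(t)\hat A_t\tilde M(t)\le mtI.\tag{10}$$

Let $P_t,P'_t$ be the spectral projectors of $A,B$ onto $(\chi t,\infty)$. Their ranks sum to at most $Z_*/(\chi t)$. The range of $M(t)^{-1}-\tilde M(t)^{-1}$ lies in the span of their ranges. By the resolvent identity, $\tilde M(t)-M(t)$ has rank at most $Z_*/(\chi t)$.

Let $\Pi$ project onto the range of $\tilde M(t)-M(t)$. By (10),

$$\|\Pi M(t)\hat A^{1/2}\|_2^2\le\frac{mZ_*}\chi,$$

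$$\|\Pi\tilde M(t)\hat A^{1/2}\|_2^2\le\frac{mZ_*}\chi+\operatorname{Tr}\big[\tilde M(t)(\hat A-\hat A_t)\tilde M(t)\big].$$

To bound the last trace, note that $\chi tP_t\le\hat A_t$ and $\eta\chi tP'_t\le\hat A_t$. Then (10) gives

$$\|\tilde M(t)P_t\|^2\le m/\chi,\qquad\eta\|\tilde M(t)P'_t\|^2\le m/\chi .$$

As $\hat A-\hat A_t\le P_tAP_t+\eta P'_tBP'_t$, the trace is at most $mZ_*/\chi$. The triangle inequality now yields

$$\|(\tilde M(t)-M(t))\hat A^{1/2}\|_2\le3\sqrt{mZ_*/\chi}.$$

Integrate this bound, add the tails from Step 1, and choose $\chi=36m(\ln t_0)^2/\eta^2$. We obtain

$$\|(\tilde M-M)\hat A^{1/2}\|_2\le3\eta\sqrt{Z_*}.\tag{11}$$

**Step 4: the observable.** Let $N=(\tilde M-I)(\tilde M+I)^{-1}$. Since $\tilde M\ge0$, this is an accessible Hermitian contraction, which proves (5).

Put $\hat B=\tilde M\hat A\tilde M$ and $E=\operatorname{Tr}[\hat A(\tilde M-I)^2]$. As $N$ commutes with $\tilde M$,

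$$\begin{aligned}\operatorname{Tr}[(\hat B-\hat A)N]&=\operatorname{Tr}[\hat A(\tilde M^2-I)N]=E,\\ \operatorname{Tr}[(\hat A+\hat B)N^2]&=\operatorname{Tr}[\hat A(I+\tilde M^2)N^2]\le E.\end{aligned}\tag{12}$$

We have $\|\hat A-A\|_1\le\eta Z_*$. By (11) and $\|M\hat A^{1/2}\|_2^2=\operatorname{Tr}B$, we also have $\|\hat B-B\|_1\le15\eta Z_*$. Replacing $\hat A,\hat B$ by $A,B$ on the left sides of (12) thus costs $O(\eta)Z_*$.

It remains to compare $E$ with $d_B^2(A,B)$. From $\hat A^{1/2}B\hat A^{1/2}=(\hat A^{1/2}M\hat A^{1/2})^2$, we get

$$d_B^2(\hat A,B)=\operatorname{Tr}[\hat A(M-I)^2].$$

By (11), this equals $E+O(\eta)Z_*$. The Powers–Størmer inequality $\|\hat A^{1/2}-A^{1/2}\|_2^2\le\|\hat A-A\|_1$ and Cauchy–Schwarz give

$$|d_B^2(\hat A,B)-d_B^2(A,B)|\le(\eta+2\sqrt\eta)Z_* .$$

Taking $\eta$ to be a small constant multiple of $\zeta^2$ proves (3) and (4). ∎

## Appendix D: Proof of Theorem 3

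Let $d$ be either distance between $\omega$ and $\omega'$, let $S=1-d^2/2$, and let $\xi$ be a small constant multiple of $\varepsilon$. Using $O(\xi^{-2})$ copies, we construct $\hat u$ such that, with probability at least $3/4$,

$$|\hat u-d^2|=O\big(\xi r(d+\xi r)\big).\tag{13}$$

Then $\sqrt{\max\{\hat u,0\}}$ differs from $d$ by at most $\min\{|\hat u-d^2|/d,\ |\hat u-d^2|^{1/2}\}=O(\xi r)$. A median of independent repetitions reduces the failure probability to $\delta$. Every call to Lemma 8 below uses fresh copies, $\zeta=\xi^2r^2$, and failure probability $1/20$.

In both cases below, we first obtain an estimate $c$ of $c_*$. Put $\Delta=c-c_*$ and $y=e^\Delta$. Apply Proposition 4 to $G$ and $G'-cI$ with $\zeta=\xi^2r^2$. Then $A=Z\omega$ and $B=Zy\omega'$. For $|\Delta|\le2$, dividing by $Z$ gives

$$\operatorname{Re}\operatorname{Tr}[(y\omega'-\omega)N]=d_y^2+O(\xi^2r^2),\tag{14}$$

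$$\|N\sqrt\omega\|_2+\|N^\dagger\sqrt{\omega'}\|_2=O(d_y+\xi r),\tag{15}$$

where

$$d_y^2=1+y-2\sqrt y\,S=(1-\sqrt y)^2+\sqrt y\,d^2 .$$

In particular, $|d_y-d|=O(|\Delta|)$.

### 1. Arbitrary pairs, with $r=1$

Run Lemma 9. If $\sqrt{\tilde h}<7\xi$, then $S\le\sqrt{2h}=O(\xi)$ by (7), and $\hat u=2$ satisfies (13).

Otherwise $\sqrt h\ge5\xi$. Hence $|\Delta|\le1$ and, by (7),

$$|\Delta|S\le5\sqrt2\,\xi.\tag{16}$$

Use Lemma 8 to estimate $n=\operatorname{Re}\langle N\rangle_\omega$ and $n'=\operatorname{Re}\langle N^\dagger\rangle_{\omega'}$, and let $\hat u$ be the resulting estimate of $n'-n$. By (15), its statistical error is $O(\xi(d_y+\xi))$.

If $S\ge1/2$, then $|\Delta|=O(\xi)$ by (16), and $|n'|=O(d+\xi)$ by (15). Since $n'-n=(yn'-n)+(1-y)n'$, equation (14) gives (13).

If $S<1/2$, then $d>1$, so error $O(\xi)$ suffices. Equation (14) can be rewritten as

$$y^{-1/2}(1+n)+y^{1/2}(1-n')=2S+O(\xi^2).$$

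Both terms on the left are nonnegative by (5). Thus $(1+n)+(1-n')$ is within a factor $e^{\pm|\Delta|/2}$ of the right side. By (16), $n'-n=2-2S+O(\xi)$, which proves (13).

### 2. Nearby pairs, with $r=\|\gamma-\gamma'\|_1<1$

For $x\in[0,1]$, let $(\theta_x,\phi_x)=\gamma+x(\gamma'-\gamma)$ and $\Omega_x=Z(\theta_x)\,\omega(\theta_x,\phi_x)$. Equation (1) gives $d\Omega_x/dx=Y_x\Omega_x+\Omega_xY_x^\dagger$, where

$$Y_x=-\tfrac12e^{-iH(\phi_x)}\Phi_{\theta_x}\big(G(\theta'-\theta)\big)e^{iH(\phi_x)}-i\Psi^\dagger_{\phi_x}\big(H(\phi'-\phi)\big).$$

Solve $dV_x/dx=Y_xV_x$ with $V_0=I$, and put $V=V_1$. Then $Ve^{-G}V^\dagger=e^{-G'}$. Since $\|Y_x\|\le r$, we have $\|V^{\pm1}-I\|\le e^r-1$.

We check that $V^{\pm1}$ are accessible. Each $Y_x$ is an integral of unitaries with total weight at most $r$, and the time density in $\Phi_\theta$ has exponential tails. After truncation and discretization, $Y_x$ has a block encoding with normalization $1$. It also has polynomial Lipschitz constant in $x$. The ordered product $\prod_{k=1}^m(I+Y_{k/m}/m)$ therefore approximates $V$ within $\operatorname{poly}(s)/m$ and has normalization at most $e$. Reversing the order and the signs gives $V^{-1}$.

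We have $|c_*|\le\|G(\theta)-G(\theta')\|\le r$ and $e^{-c_*}=\langle V^\dagger V\rangle_\omega$. Apply Lemma 8 to $V^\dagger V-I$, whose norm is $O(r)$. Clipping the estimate of $e^{-c_*}$ to $[e^{-r},e^r]$ gives $c\in[-r,r]$ with $|\Delta|=O(\xi r)$.

Put $W=e^{c/2}V$. Then $W\omega W^\dagger=y\omega'$ and $\|W^{\pm1}-I\|=O(r)$. Since $\omega W^\dagger=yW^{-1}\omega'$,

$$y\omega'-\omega=\omega(W^\dagger-I)+y(I-W^{-1})\omega' .$$

The left side of (14) thus equals $\operatorname{Re}\langle R_1\rangle_\omega+y\operatorname{Re}\langle R_2\rangle_{\omega'}$, where

$$R_1=(W^\dagger-I)N,\qquad R_2=(I-W^{-1})^\dagger N^\dagger .$$

By (15), both $\|R_1\sqrt\omega\|_2$ and $\|R_2\sqrt{\omega'}\|_2$ are $O(r(d+\xi r))$. Estimate the two expectations by Lemma 8, and let $\hat u$ be the sum of the estimates. The statistical error, the error from replacing $y$ by $1$, and $|d_y^2-d^2|$ are each $O(\xi r(d+\xi r))$. This proves (13). ∎

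## Appendix E: Proof of Theorem 5

Put $a=\alpha/2z$, $b=(1-\alpha)/2z$, and $Q=Q_{\alpha,z}(\omega\|\omega')$. Constants may depend on $\alpha$ and $z$. It suffices to obtain error $O(\varepsilon)$ with probability $3/4$.

**Step 1: normalization.** Let $v=\min\{a,b,1/2\}$. Hölder's inequality for Schatten quasi-norms gives

$$Q^{1/2z}=\|\omega^a\omega'^b\|_{2z}\le\|\omega^v\omega'^v\|_{1/2v}.$$

Araki's inequality [21] states that $\operatorname{Tr}(X^uY^{2u}X^u)^q\le\operatorname{Tr}(XY^2X)^{uq}$ for $X,Y\ge0$, $0<u\le1$, and $q>0$. With $X=\sqrt\omega$, $Y=\sqrt{\omega'}$, $u=2v$, and $q=1/4v$, it bounds the last norm by $F^v$. Hence $Q\le1$ and, by (7), $Q\le(2h)^{2vz}$.

Set $h_0=\varepsilon^{1/2vz}$ and run Lemma 9 with $\xi=\varepsilon\sqrt{h_0}/10$. If $\tilde h\le h_0$, then $Q=O(\varepsilon)$ and we output $0$. Otherwise $|c-c_*|\le\varepsilon$. In that case, put $A=e^{-G}$, $B=e^{c}e^{-G'}$, and $Y=A^aB^{2b}A^a$. Then $Z_*=\operatorname{Tr}[A+B]=O(Z)$ and $\operatorname{Tr}Y^z=Z(Q+O(\varepsilon))$.

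**Step 2: capping.** Fix a smooth, efficiently computable, nondecreasing function $g$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. With $c_z=\int_0^\infty g(u^{-1/z})\,du\in[2^{-z},1]$,

$$c_z\operatorname{Tr}Y^z=\int_0^\infty\operatorname{Tr}g(t^{-1/z}Y)\,dt .$$

Use the caps (9) with $\chi=1/\varepsilon$. Put $Y_t=A_t^aB_t^{2b}A_t^a$ and $\Gamma_t=g(t^{-1/z}Y_t)$. With $P_t,P'_t$ as in Appendix C, the rank of $Y-Y_t$ is at most $2\operatorname{Tr}[P_t+P'_t]$. The integral of this bound over $t$ is $2Z_*/\chi$.

The eigenvalue counting functions of two Hermitian matrices differ by at most the rank of their difference. Since $g$ is an average of step functions,

$$\int_0^\infty\operatorname{Tr}\Gamma_t\,dt=Z\big(c_zQ+O(\varepsilon)\big).\tag{17}$$

**Step 3: conversion to an expectation.** For $\chi'\geq1$, define

$$R=\int_0^\infty\Gamma_t\,A^{-1}g(\chi'A/t)\,dt .$$

Let $\Pi$ be the spectral projector of $A$ onto $(0,2t/\chi')$. If $\psi$ is a unit eigenvector of $Y_t$ with eigenvalue at least $t^{1/z}$, then

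$$\|\Pi\psi\|\le t^{-1/z}\|\Pi Y_t\|\le(2/\chi')^a\chi^{a+2b}.$$

Choose $\chi'=\operatorname{poly}(1/\varepsilon)$ so that this is at most $\sqrt\varepsilon$. Then $\operatorname{Tr}[\Gamma_tg(\chi'A/t)]$ lies between $(1-\varepsilon)\operatorname{Tr}\Gamma_t$ and $\operatorname{Tr}\Gamma_t$. By (17), $\langle R\rangle_\omega=c_zQ+O(\varepsilon)$.

If $A|j\rangle=a_j|j\rangle$, then $\|R|j\rangle\|\le\int_0^{\chi'a_j}dt/a_j=\chi'$. Therefore $\|R\sqrt\omega\|_2\le\chi'$.

Finally, we check that $R$ is accessible. With respect to $d\ln t$, its integrand is $\Gamma_t\,tA^{-1}g(\chi'A/t)$. This is accessible by Lemma 7. It has polynomial Lipschitz constant in $\ln t$, because a smooth function with compactly supported derivative is operator Lipschitz. It vanishes for $t>\chi'e^{\|G\|}$ and has norm at most $\min\{\chi',te^{\|G\|}\}$. The integral can thus be truncated to a polynomial range of $\ln t$.

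Lemma 8 with $\xi=\varepsilon/\chi'$ and $\zeta=\varepsilon$ completes the proof. ∎

## Appendix F: Proof of Theorem 6

**Step 1: the instances.** Use basis states $|b,x,y\rangle$ with $b\in\{0,1\}^K$, $x\in\{0,1\}^n$, and $y\in\{0,1\}$. Let $H_k$ be the controlled-NOT from $b_k$ to $y$. For a set $\mathcal S$ of pairs $(b,x)$, with projector $\Pi_{\mathcal S}$, let

$$G_1=I-2\Pi_{\mathcal S}\otimes|0\rangle\langle0| .$$

With $q=e^{-\Lambda}$, the state $\rho(\theta)$ has some eigenvalue $p$ on $\mathcal S\times\{0\}$ and eigenvalue $pq$ elsewhere.

Fix $\eta\in(0,1/2]$ and draw $v$ uniformly from $\{0,\dots,K\}$. Include each $(b,x)$ in $\mathcal S$ independently. The inclusion probability is $q$ if $v=0$, and $q(1+\eta(2b_v-1))$ otherwise.

Let $s_k$ count the elements of $\mathcal S$ with $b_k=1$. As $n\to\infty$, the law of large numbers gives

$$ps_k\to\frac{1+\eta\,\delta_{kv}}{2(3-q)}\quad\text{in probability}.\tag{18}$$

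**Step 2: accurate estimates reveal $v$.** The commutator $[\rho,H_k]$ is supported on $s_k$ two-dimensional blocks. On each block, $\rho=p\operatorname{diag}(1,q)$ and $H_k$ is the Pauli $X$ operator. By (2),

$$I^f_{\phi_k\phi_k}=2ps_k(1-q)^2\kappa_f .$$

In part (a), take $\eta$ to be a large enough constant multiple of $\varepsilon/\kappa_f$. By (18), estimates within $\varepsilon$ then determine $v$, except with probability $o(1)$.

In part (b), squared distances add over blocks, so $d^2=ps_1d_0^2$. Here $d_0$ is the distance between $\operatorname{diag}(1,q)$ and its conjugate by $e^{-irX}$. For the Bures distance,

$$d_0^2=2(1+q)-2\sqrt{(1+q)^2-(1-q)^2\sin^2r}\ \ge\ \frac{(1-q)^2\sin^2r}{1+q}\ \ge\ \frac{r^2}5 .$$

The Hellinger distance is no smaller. The two limiting values of $d$ therefore differ by $\Omega(\eta r)$. At $r=1$, the fidelities $(1-d^2/2)^2$ differ by $\Omega(\eta)$, since both limiting values of $d^2$ are below $1$. Taking $\eta$ to be a large enough constant multiple of $\varepsilon$ again determines $v$.

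A small enough $c_0$ ensures that $\eta\le1/2$ in both parts.

**Step 3: removing the queries.** Suppose the algorithm uses at most $m$ copies and $T\le e^{\Lambda/2}/100$ queries.

The state $\rho$ is a mixture of the uniform state on $\mathcal S\times\{0\}$ and the maximally mixed state. The weight of the former converges to $(1-q)/(3-q)$ for every $v$. Up to error $o(1)$, the copies can therefore be produced from $m$ independent uniform samples of $\mathcal S$. Let $\mathcal S_0$ be the set of these samples.

Condition on $v$ and on the samples. Their likelihood is $|\mathcal S|^{-m}$ for $\mathcal S\supseteq\mathcal S_0$, which decreases when a point is added. Each point outside $\mathcal S_0$ therefore belongs to $\mathcal S$ with conditional probability at most $3q/2$.

Replace the oracle for $\mathcal S$ by the oracle for $\mathcal S_0$. Let $\psi_t$ be the purified state of the modified algorithm before query $t$. This state depends only on the samples. By the hybrid argument [22], the final states of the two algorithms differ in expected norm by at most

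$$2\sum_{t=1}^T\mathbb E\,\|\Pi_{\mathcal S\setminus\mathcal S_0}\psi_t\|\le2T\sqrt{3q/2}<0.03 .$$

Thus the samples alone determine $v$ with probability at least $0.63-o(1)$.

**Step 4: counting information.** Repeated samples have probability $o(1)$. In their absence, symmetry under permutations of $x$ within each label $b$ shows that the positions carry no further information about $v$.

The labels converge in distribution to $m$ independent draws from $\pi_v$, where $\pi_0$ is uniform and $\pi_v(b)=2^{-K}(1+\eta(2b_v-1))$ for $v\ge1$. Hence $m$ such draws determine $v$ with probability at least $0.6$.

Since $D(\pi_v\|\pi_0)\le\eta^2$, their mutual information with $v$ is at most $m\eta^2$. Fano's inequality, with binary entropy $h_2$ in nats, gives

$$m\eta^2\ \ge\ \ln(K+1)-h_2(0.4)-0.4\ln K .$$

The right side is at least a positive constant times $\ln(K+1)$ for all $K\ge1$. Substituting the two choices of $\eta$ proves both parts. ∎
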